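\documentclass[12pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[letterpaper,margin=2.5cm]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\mms}{\mathit{mms}}

\begin{document}

\title[Maximin Share Allocations on Graphs]{Maximin Share Allocations on Graphs: The Exact Guarantee for Two Types of Agents}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider indivisible goods that form a connected graph and agents with non-negative additive utilities. Bundles must be connected, both in allocations and in the definition of the maximin share. Lonc and Truszczynski studied how the guaranteed fraction of the share depends on the number of types of agents when the graph is a cycle. We study this question for all graphs. We prove that if $k<n$ of the $n$ agents have the same utility function, then they can receive their full shares while every other agent receives $n/(2n-k-1)$ of hers. For every $k\geq n/2$ this fraction is best possible, even on planar graphs. Thus, for two types with $n_1\geq n_2$ agents, the optimal guarantee is exactly $(n_1+n_2)/(n_1+2n_2-1)$, and the infimum of these values is $2/3$. For $t$ types the optimal guarantee is at least $t/(2t-1)$ and equals $1/2+\Theta(1/t)$. Our results concern existence. We give no polynomial time algorithm.
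\end{abstract}

\maketitle

\section{Introduction}

In fair division of indivisible goods, a set of goods is to be distributed among agents who may value them differently. A standard criterion for this task is the \emph{maximin share} of Budish \cite{Budish}. It is the value an agent can secure by dividing the goods into as many bundles as there are agents and taking the worst one. Even for additive utilities, it may be impossible to give every agent her maximin share \cite{PW}. One asks, therefore, what fraction of it can always be guaranteed. With no constraints on bundles, this fraction exceeds $3/4$ \cite{AG}. Separate bounds have been obtained for agents of few \emph{types}, that is, with few distinct utility functions \cite{GS}.

Bouveret, Cechl\'arov\'a, Elkind, Igarashi and Peters \cite{BCEIP} introduced a version of the problem in which goods are nodes of a graph and all bundles are connected. It models, for instance, the division of land into contiguous plots. They proved that full shares can be guaranteed on trees but not on cycles. Lonc and Truszczynski \cite{LT} investigated cycles in detail. They obtained the guarantee $(\sqrt5-1)/2$ for arbitrary agents, $t/(2t-2)$ for $t\geq4$ types, and the optimal guarantee $3/4$ for two or three types. They also observed that full shares can be guaranteed on every graph if all agents but one are of the same type.

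Later work treated larger classes of graphs. Lonc \cite{Lonc} proved the guarantee $1/d$ for graphs with no induced star with $d+1$ edges, where $d\geq2$. Bla\v{z}ej, D\k{e}bski, Lonc, Piecyk and Rz\k{a}\.zewski \cite{BDLPR} obtained $1/2$ for block-cactus graphs, $1/4$ for complete multipartite graphs, and $3/(7\cdot2^r-3)$ for split graphs with at most $2^r$ types. They asked whether some positive constant works for all graphs. Bei, Hummel and Suksompong \cite{BHS} recently studied ordinal guarantees, depending on parameters of the graph, in the related divisible model.

In this paper the graph is arbitrary, and the guarantee depends only on how many agents agree with each other. Throughout, utilities are additive and the graph of goods is connected. We prove the following results.

\smallskip\noindent
1. If $k$ of the $n$ agents are of the same type, where $1\leq k<n$, then some allocation gives these agents their full maximin shares and gives every other agent at least
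\[
\frac{n}{2n-k-1}
\]
of hers (Theorem \ref{main}).

\smallskip\noindent
2. This fraction is optimal for \emph{every} $n$ and $k$ with $n/2\leq k<n$. There is a planar instance with two types in which no allocation gives all agents a larger fraction (Theorem \ref{tight}). This determines the guarantee for two types for all sizes of the two groups. The best constant independent of the sizes is $2/3$.

\smallskip\noindent
3. For $t$ types, the optimal guarantee is at least $t/(2t-1)$ and, for large $t$, at most $1/2+253/t$ (Corollary \ref{types} and Theorem \ref{rate}). In particular, the question of Bla\v{z}ej \emph{et al.} has a positive answer, and the best constant is $1/2$. It remains $1/2$ on planar graphs (Theorem \ref{planar}).

\smallskip
The formula connects three separate results of Lonc and Truszczynski. For $k=n-1$ it gives their observation on full shares. For $k=n-2$ it gives $n/(n+1)$, the ratio in their example with $2n$ goods. For $n=6$ and $k=3$ it gives $3/4$, the ratio in their example with twelve goods. For those group sizes, their cycles are thus the worst among all graphs. For two groups of four agents the optimal ratio is $8/11<3/4$, and cycles are no longer the worst.

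The closest earlier result of the kind we need for the positive part is the balanced crown decomposition of Casel, Friedrich, Issac, Niklanovits and Zeif \cite{CFINZ}. It concerns a single weight function and yields an efficient $3$-approximation of its maximin share. Moving parts between connected sets under an extremal choice is a technique that goes back to Gy\H{o}ri \cite{Gyori}. Our examples build on the fact that an even cycle has just two perfect matchings, which is also behind examples in \cite{BCEIP,LT}.

\section{Definitions and Basic Observations}

Let $G$ be a finite connected graph whose nodes are called \emph{goods}. Each agent $i\in\{1,\ldots,n\}$ has a \emph{utility function} $u_i$ that assigns non-negative reals to goods and extends to sets by additivity. Agents with the same utility function are of the same \emph{type}. We write $[r]$ for $\{1,\ldots,r\}$.

A set of goods is \emph{connected} if it is non-empty and induces a connected subgraph. A \emph{bundle} is a connected or empty set. Following \cite{LT}, an \emph{$n$-split} is a sequence of $n$ pairwise disjoint bundles with union $V(G)$. The \emph{maximin share} of agent $i$ is
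\[
\mms(i)=\max_{P_1,\ldots,P_n}\ \min_{\ell\in[n]}u_i(P_\ell),
\]
where the maximum ranges over all $n$-splits. A split attaining it is an \emph{mms-split} for $i$. An \emph{allocation} is an $n$-split in which $P_i$ is given to agent $i$. It is \emph{$c$-sufficient} if $u_i(P_i)\geq c\cdot\mms(i)$ for every $i$. The \emph{optimal guarantee} for a class of instances is the supremum of the numbers $c$ such that every instance in the class has a $c$-sufficient allocation.

Auxiliary graphs in our proofs may be disconnected. For a set $R$ of nodes of a graph $H$, we denote by $\partial_H R$ the set of nodes outside $R$ that have a neighbor in $R$.

\begin{proposition}\label{basic}
Let $H$ be a graph.
\begin{enumerate}
\item Suppose that pairwise disjoint connected sets are given, and that every component of $H$ contains one of them. Then the sets can be enlarged to connected sets that partition $V(H)$.
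\item If a connected set $B$ meets a set $R$, then every component of $B\setminus R$ meets $\partial_H R$.
\end{enumerate}
\end{proposition}

\begin{proof}
For (1), as long as some node is uncovered, there is an uncovered node adjacent to one of the sets, and we add it to that set. For (2), follow a path in $B$ from the component to $R$, and take the last node before the path first enters $R$.
\end{proof}

By (1), to construct an allocation it suffices to find disjoint connected sets of the required values. The same applies to lower bounds on maximin shares.

When proving that allocations exist, we may assume that $\mms(i)=1$ for every $i$. Indeed, if $G$ has fewer than $n$ goods, then all shares are $0$ and any allocation will do. Otherwise, we replace each utility function with share $0$ by the function equal to $1$ on every good, and then rescale all functions. Agents of the same type remain of the same type, and agents whose functions were replaced are satisfied by any bundle.

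\section{Approximate Maximin Share Allocations on Arbitrary Graphs}

Let us fix a real $c>0$. An agent $i$ \emph{accepts} a set $S$ if $S$ is connected and $u_i(S)\geq c$. Let $H$ be an induced subgraph of $G$ and $M$ a set of agents. An \emph{$(H,M)$-assignment} gives pairwise disjoint subsets of $V(H)$, called \emph{pieces}, to some of the agents in $M$, one piece to each, so that every owner accepts her piece. Its \emph{size} is the number of pieces. It \emph{covers} the goods that belong to its pieces.

The following lemma describes what prevents an assignment from being enlarged. Informally, some agent without a piece sees two kinds of pieces. Those of the first kind account for a region $U$ and cost her at most $2c$ each. Those of the second kind cost her at most one bundle each. The set $Q$ in the statement represents the boundary of a part of the graph that has already been removed.

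\begin{lemma}\label{key}
Let $m\geq0$, let $M$ be a set of more than $m$ agents, and let $Q\subseteq V(H)$. Assume that the largest size of an $(H,M)$-assignment is $m$, and that every $(H,M)$-assignment of size $m$ covers $Q$. Then there are an agent $j\in M$, an integer $s$ with $0\leq s\leq m$, and a set $U\subseteq V(H)$ such that
\begin{enumerate}
\item some $(H,M)$-assignment of size $m$ gives no piece to $j$;
\item $u_j(U)\leq2sc$;
\item if $\mathcal B$ is a family of pairwise disjoint connected sets in $H$, none of them contained in $U$, and each of them is accepted by $j$ or meets $Q$, then $|\mathcal B|\leq m-s$.
\end{enumerate}
\end{lemma}

\begin{proof}
We use induction on $m$. Call a connected set in $H$ a \emph{target} if it meets $Q$ or is accepted by some agent in $M$. A connected superset of a target is a target.

If there are no $m+1$ pairwise disjoint targets, we take $s=0$, $U=\emptyset$, and any agent $j$ left out by an assignment of size $m$. This settles the case $m=0$, in which $Q=\emptyset$ and there are no targets at all.

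So, assume that $m+1$ pairwise disjoint targets exist. A \emph{configuration of order $p$} consists of an assignment of size $m$ with $p$ of its pieces \emph{marked}, together with $p+1$ pairwise disjoint targets that avoid all unmarked pieces. There is a configuration of order $m$. Let $p$ be the smallest order of a configuration. We will select a set $U_1$ of goods and a non-empty set $A$ of agents whose pieces lie in $U_1$.

\smallskip\noindent
{\bf Case 1.} $p=0$.

The single target $W$ of a configuration of order $0$ avoids all pieces, so it does not meet $Q$. Hence, some agent $a\in M$ accepts $W$. She already owns a piece $P$, since there is no assignment of size $m+1$. Among all choices of an assignment of size $m$, an agent $a$ with her piece $P$, and a set $W$ that she accepts and that avoids all pieces, we take one with $|P\cup W|$ largest. We set $U_1=P\cup W$ and $A=\{a\}$.

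\smallskip\noindent
{\bf Case 2.} $p\geq1$.

In every configuration of order $p$, each marked piece meets at least two of the $p+1$ targets. Otherwise, we could unmark it and discard one target, obtaining a configuration of order $p-1$. Also, each of the targets meets a marked piece, as otherwise it would give a configuration of order $0$.

Consider the union of the marked pieces and the targets of such a configuration. Each of its components contains a marked piece and a target. By Proposition \ref{basic}(1), we can enlarge the marked pieces so that they partition this union, and we can do the same with the targets. Call a configuration \emph{complete} if its marked pieces and its targets have the same union. Its \emph{cells} are the components of the sets $S\cap W$, where $S$ is a marked piece and $W$ is one of its targets.

Among complete configurations of order $p$, we choose one with the fewest cells and, subject to that, with the largest union of marked pieces. We let $U_1$ be this union and $A$ the set of owners of the marked pieces.

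\smallskip
In both cases, we define
\[
H'=H-U_1,\qquad M'=M\setminus A,\qquad m'=m-|A|,\qquad Q'=(Q\setminus U_1)\cup\partial_HU_1.
\]
The pieces of the agents outside $A$ form an $(H',M')$-assignment of size $m'$. Conversely, every $(H',M')$-assignment, together with the pieces of the agents in $A$, is an $(H,M)$-assignment. Thus, the largest size of an $(H',M')$-assignment is $m'$, and each one of that size covers $Q\setminus U_1$.

Each one of that size covers $\partial_HU_1$, too. Suppose that one of them does not cover a good $v\in\partial_HU_1$, and let $v'\in U_1$ be a neighbor of $v$. We combine this assignment with the pieces of $A$. In Case 1, we add $v$ to whichever of $P$ and $W$ contains $v'$. In Case 2, we add $v$ both to the marked piece and to the target that contain $v'$, which does not increase the number of cells. Either way, we contradict the choice of $U_1$.

The induction hypothesis now gives $j\in M'$, $s'$ and $U'$ for $H'$, $M'$ and $Q'$. We replace the part of our assignment that lies in $H'$ by an $(H',M')$-assignment of size $m'$ that leaves out $j$. Nothing changes inside $U_1$, and $j$ has no piece. This proves (1). We claim that
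\begin{equation}\label{cost}
u_j(U_1)\leq 2|A|c.
\end{equation}

In Case 1, agent $a$ accepts both $P$ and $W$. If $j$ accepted either of them, there would be an assignment of size $m+1$. Hence, both are worth less than $c$ to $j$, and (\ref{cost}) holds.

In Case 2, let $S$ be a marked piece. It consists of at least two cells, and the graph describing the adjacency of these cells is connected. Let $C$ and $C'$ be two leaves of a spanning tree of that graph. The sets $S\setminus C$ and $S\setminus C'$ are connected and their union is $S$. So, it suffices to show that $j$ accepts neither of them.

Suppose that $j$ accepts $S\setminus C$. We take $S$ away from its owner and give $S\setminus C$ to $j$, as a marked piece. The assignment still has size $m$. Let $W$ be the target that contains $C$. If $W=C$, then $W$ avoids all pieces, contrary to $p\geq1$. Otherwise, $C$ has a neighbor in $W\setminus C$. This neighbor is not in $S$, because $C$ is a component of $S\cap W$. Hence, it belongs to another marked piece $S'$. We add $C$ to $S'$. The cell $C$ merges with a cell of $S'$, and no cell is divided. We obtain a complete configuration of order $p$ with fewer cells, a contradiction. The same argument applies to $C'$, and (\ref{cost}) follows.

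We set $U=U_1\cup U'$ and $s=|A|+s'$. Then (2) follows from (\ref{cost}). To prove (3), consider $B\in\mathcal B$. If $B$ avoids $U_1$, let $B'=B$. Otherwise, let $B'$ be a component of $B\setminus U_1$ that contains a good outside $U$; by Proposition \ref{basic}(2), it meets $Q'$. The sets $B'$ are pairwise disjoint connected sets in $H'$. None is contained in $U'$, and each is accepted by $j$ or meets $Q'$. Therefore, $|\mathcal B|\leq m'-s'=m-s$.
\end{proof}

To use the lemma, we start with an mms-split of the $k$ identical agents. We serve as many of the other agents as we can while keeping the total number of sets equal to $n$.

\begin{theorem}\label{main}
Let $G$ be a connected graph of goods and let $1\leq k<n$. If agents $1,\ldots,k$ are of the same type, then there is an allocation in which each of them receives at least her maximin share, and every other agent receives at least $\frac{n}{2n-k-1}$ of her maximin share.
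\end{theorem}

\begin{proof}
We assume that all shares equal $1$. Let $c=\frac{n}{2n-k-1}$ and $M=\{k+1,\ldots,n\}$. We note that $c\leq1$.

A \emph{state} consists of a $(G,M)$-assignment, say of size $m$, and $n-m$ further connected sets, called \em{reserves}\em, that are disjoint from each other and from the pieces, and are each worth at least $1$ to agent $1$. An mms-split for agent $1$ gives a state with $m=0$. We choose a state with the largest $m$ and, subject to that, with the largest union $R$ of the reserves. If $m=n-k$, we give the reserves to agents $1,\ldots,k$, and we are done by Proposition \ref{basic}(1). Suppose, then, that the number $r=n-m$ of reserves is at least $k+1$.

Let $H=G-R$ and $Q=\partial_GR$. There is no $(H,M)$-assignment of size $m+1$, since with $r-1$ of the reserves it would form a better state. Every $(H,M)$-assignment of size $m$ covers $Q$, since an uncovered good of $Q$ could be added to a reserve. Thus, Lemma \ref{key} applies and gives $j$, $s$ and $U$.

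Agent $j$ accepts no reserve. Otherwise, by Lemma \ref{key}(1), we could make that reserve her piece and increase $m$. Consequently,
\begin{equation}\label{upper}
u_j(R\cup U)<(r+2s)c.
\end{equation}

Now consider an mms-split for $j$. She accepts all its bundles. If such a bundle is not contained in $R\cup U$, then either it lies in $H$, or its part in $H$ has a component that meets $Q$ and is not contained in $U$. By Lemma \ref{key}(3), at most $m-s$ bundles of the split are not contained in $R\cup U$. So, at least $n-m+s=r+s$ of them are contained in it, and $u_j(R\cup U)\geq r+s$. Using (\ref{upper}) and the inequalities $r\geq k+1$ and $r+s\leq n$, we get
\[
\frac1c<\frac{r+2s}{r+s}=2-\frac{r}{r+s}\leq2-\frac{k+1}{n}=\frac1c,
\]
a contradiction.
\end{proof}

\begin{corollary}\label{types}
On every connected graph, any $n\geq2$ agents have an $\frac{n}{2n-2}$-sufficient allocation, and any number of agents of at most $t$ types have a $\frac{t}{2t-1}$-sufficient allocation.
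\end{corollary}

\begin{proof}
For the first claim, take $k=1$. For the second, let $k\geq n/t$ be the number of agents of the most frequent type. If $k=n$, we use an mms-split. Otherwise, Theorem \ref{main} applies, and $\frac{n}{2n-k-1}>\frac{t}{2t-1}$.
\end{proof}

\section{Agents of Two Types}

We now show that Theorem \ref{main} is tight whenever $k\geq n/2$. All our examples contain two disjoint kinds of special goods, \emph{hubs} and \emph{beads}. The utilities will be such that a good enough bundle has to contain a hub or two beads.

In a \emph{ring graph}, deleting the hubs leaves a disjoint union of cycles, called \emph{rings}. Each ring contains an even number of beads, at least four. A \emph{link} is the arc of a ring between two consecutive beads, both beads included. The links of a ring fall alternately into two \emph{classes}. The links in one class are pairwise disjoint and cover all beads of the ring.

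\begin{lemma}\label{rigid}
Let $G$ have $h$ hubs and $2p$ beads. Consider an $(h+p)$-split of $G$ in which every bundle contains a hub or at least two beads.
\begin{enumerate}
\item Exactly $h$ bundles contain one hub and no beads. Each of the other $p$ bundles contains two beads and no hubs.
\item If $G$ is a ring graph, then each of these $p$ bundles lies in a ring and contains exactly one link. On every ring, these links form one of the two classes.
\end{enumerate}
\end{lemma}

\begin{proof}
At least $p$ bundles contain no hub, and each of them contains at least two beads. As there are only $2p$ beads, (1) follows. In a ring graph, a bundle with no hub and exactly two beads is an arc of a ring, and so it contains exactly one link. These links are disjoint and cover all beads. Hence, every second link of each ring is among them.
\end{proof}

\begin{theorem}\label{tight}
Let $n_1\geq n_2\geq1$. There is a connected planar graph of goods, with $n_1$ agents of one type and $n_2$ agents of another, that has no $c$-sufficient allocation for any
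\[
c>\frac{n_1+n_2}{n_1+2n_2-1}.
\]
\end{theorem}

\begin{proof}
Let $n=n_1+n_2$. If $n_2=1$, we take a path with $n$ goods and two positive constant utility functions. So, let $n_2\geq2$. We set $m=n_2-1$ and $h=n-2m$. Then $m\geq1$, $h\geq2$, and each type has more than $m$ agents. The fraction in the statement equals $\frac{n}{n+m}$.

\smallskip\noindent
\emph{The instance.} We construct a ring graph with one ring and $h$ hubs. The ring consists of $m$ consecutive \emph{segments}. Segment $i$ is
\[
w_i,\ P_i,\ x_i,\ P'_i,\ y_i,\ z_i,
\]
where $w_i,x_i,y_i,z_i$ are beads, and $P_i$ and $P'_i$ are paths with $h$ goods each. The bead $z_i$ is adjacent to $w_{i+1}$, with indices taken modulo $m$.

A good in $P_i$ and a good in $P_i'$ are \emph{twins} if they are at the same distance from $x_i$ along the segment. We divide the $mh$ pairs of twins into $h$ groups of $m$ pairs. Each group gets its own hub, which is adjacent to the $2m$ goods in the group. The choice of the groups matters only for planarity, and we make it at the end. The utility functions are shown in Figure \ref{utilities}.

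\begin{figure}[ht]
\centering
\begin{tabular}{|l|c|c|c|c|c|c|c|}
\hline
 & $w_i$ & each good in $P_i$ & $x_i$ & each good in $P'_i$ & $y_i$ & $z_i$ & each hub\\
\hline
type 1 & $m$ & $1$ & $m$ & $0$ & $n$ & $n$ & $n$\\
\hline
type 2 & $n$ & $0$ & $m$ & $1$ & $m$ & $n$ & $n$\\
\hline
\end{tabular}
\caption{The utility functions used in the proof of Theorem \ref{tight}.}
\label{utilities}
\end{figure}

The two classes of links are
\[
\mathcal L_1=\{x_iP'_iy_i,\ z_iw_{i+1}: i\in[m]\}\quad\text{and}\quad
\mathcal L_2=\{w_iP_ix_i,\ y_iz_i: i\in[m]\}.
\]
To type 1, every link in $\mathcal L_1$ is worth $n+m$. So is every hub taken together with its $m$ neighbors in the paths $P_i$. These $2m+h=n$ bundles form a split. Thus, the maximin share of type 1 is $n+m$. The same holds for type 2, using $\mathcal L_2$ and the paths $P'_i$.

\smallskip\noindent
\emph{The upper bound.} Suppose that some allocation gives every agent more than $n$. A bundle with no hub and at most one bead is contained in one of the arcs $w_iP_i$, $P_ix_iP'_i$, $P'_iy_i$ and $z_i$. As $m+h<n$, each of these arcs is worth at most $n$ to both types. Therefore, Lemma \ref{rigid} applies.

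Assume that the bundles without hubs contain the links of $\mathcal L_2$. These links cover all goods of the ring that have positive utility for type 1. Hence, to this type, each bundle with a hub is worth exactly $n$, and the bundle containing $w_iP_ix_i$ is worth exactly $2m+h=n$. Only the $m$ bundles containing the links $y_iz_i$ remain for the agents of type 1, and there are more than $m$ such agents.

If the bundles without hubs contain the links of $\mathcal L_1$, the same count shows that only the $m$ bundles containing the links $z_iw_{i+1}$ are worth more than $n$ to type 2. This is again too few. Thus, in every allocation some agent receives at most $\frac{n}{n+m}$ of her share.

\smallskip\noindent
\emph{Planarity.} We draw the ring as a circle and place each hub inside or outside it. There is a drawing without crossings provided that, for every two hubs on the same side, the neighbors of one lie on an arc that contains no neighbor of the other.

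Write $h=am+b$ with $0\leq b<m$. In each segment, we order the pairs of twins by their distance from $x_i$ and divide the first $am$ of them into $a$ groups of consecutive pairs. The hubs of these $am$ groups go inside. Within a segment these groups are nested, and the arcs they span around $x_i$ contain none of the remaining twins.

Each segment has $b$ pairs left. We list these $bm$ pairs segment by segment and cut the list into $b$ groups of $m$ consecutive pairs. Their hubs go inside and outside alternately. Two of these groups that are on the same side are separated in the list by at least $m>b$ pairs. So, they occupy disjoint ranges of segments, and the required condition holds.
\end{proof}

\begin{corollary}\label{exact}
The following statements hold both for the class of all connected graphs and for the class of connected planar graphs.
\begin{enumerate}
\item For $n$ agents of whom at least $k$ are of the same type, where $n/2\leq k<n$, the optimal guarantee is $\frac{n}{2n-k-1}$.
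\item For two types with $n_1\geq n_2\geq1$ agents, the optimal guarantee is $\frac{n_1+n_2}{n_1+2n_2-1}$.
\item For any number of agents of at most two types, the optimal guarantee is $\frac23$.
\end{enumerate}
\end{corollary}

\begin{proof}
For $k=n_1$ and $n=n_1+n_2$, the fractions in (1) and (2) coincide. Both statements follow from Theorems \ref{main} and \ref{tight}. The fraction in (2) always exceeds $\frac23$, and it tends to $\frac23$ when $n_1=n_2$ grows. This gives (3).
\end{proof}

For example, with four agents of each type, the construction gives a cycle with $24$ goods and two additional hubs. On this graph no allocation is better than $\frac{8}{11}$-sufficient, whereas on a cycle two types can always be guaranteed $\frac34$ \cite{LT}.

We also note that in the worst case the larger group can be given its full shares at no cost to the smaller one. Theorem \ref{main} gives it full shares, while the bound in Theorem \ref{tight} holds even if it asks only for the same fraction as the smaller group.

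\section{Agents of Many Types}

The guarantee $\frac{t}{2t-1}$ of Corollary \ref{types} exceeds $\frac12$ by $\frac{1}{4t-2}$. We will show that the order of this term is correct. In the examples, each agent is described by a word, and the words of different agents agree in few positions. We need the following standard fact.

\begin{lemma}\label{words}
Let $q\geq2$ be an integer, and let $1/q<\eta<1$ and $K>0$. For every sufficiently large $L$, there are at least $KL$ words in $[q]^L$ such that every two of them agree in at most $\eta L$ positions.
\end{lemma}

\begin{proof}
Choose $\lceil KL\rceil$ words independently and uniformly. By Hoeffding's inequality \cite{Hoeffding}, two given words agree in more than $\eta L$ positions with probability at most $\exp(-2(\eta-1/q)^2L)$. There are $O(L^2)$ pairs, so for large $L$ some outcome has no such pair.
\end{proof}

\begin{theorem}\label{rate}
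For every sufficiently large $n$, there is a connected graph of goods with $n$ agents that has no $c$-sufficient allocation for any $c>\frac12+\frac{253}{n}$. Consequently, on connected graphs the optimal guarantee is $\frac12+\Theta(1/n)$ for $n$ agents, and $\frac12+\Theta(1/t)$ for agents of at most $t$ types.
\end{theorem}

\begin{proof}
Let $L=\lfloor(n-3)/126\rfloor$. By Lemma \ref{words}, we can give the agents words in $[7]^L$ so that every two of them agree in at most $L/6$ positions.

The graph has three hubs, numbered $1,2,3$. For every $(g,\ell,a)\in[3]\times[L]\times[7]$, it has a \emph{leg}, which is a path with $n$ new goods. One end of this leg is adjacent to hub $g$, and the other end is its \emph{tip}. Legs $(g,\ell,a)$ and $(g',\ell,a')$ \emph{conflict} if $g\neq g'$ and $a\neq a'$.

There are $126L\leq n-3$ conflicting pairs of legs. We form a list of $n-3$ such pairs in which each occurs at least once. For each entry of the list, we select one good on each of its two legs, using different goods for different entries. We then add two beads, each adjacent to exactly the two selected goods.

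An agent with word $\omega$ values every bead at $\frac12$, the tips of the legs $(g,\ell,\omega_\ell)$ at $\frac1L$, and all other goods at $0$. To her, each hub $g$ together with the legs $(g,\ell,\omega_\ell)$, $\ell\in[L]$, is worth $1$. No two of these $3L$ legs conflict. Hence, for every entry, one of its selected goods is unused and connects its two beads. This gives $n$ disjoint connected sets of value $1$. Thus, every share is at least $1$.

Suppose that an allocation gives every agent more than $\frac12+\frac2L$. A bundle with no hub and at most one bead meets at most two legs, and so it is worth at most $\frac12+\frac2L$. Therefore, Lemma \ref{rigid}(1) applies.

The bundle containing hub $g$ has no beads, so it consists of that hub and initial parts of its legs. Let $\omega^g$ be the word of its owner, and let $I_g$ be the set of those $\ell$ for which the bundle contains the whole leg $(g,\ell,\omega^g_\ell)$. Then $|I_g|>L/2$.

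Two conflicting legs cannot both be contained in bundles with hubs. Otherwise, a bead of the corresponding entry would have both neighbors in such bundles, and it could not be connected to a second bead. It follows that $\omega^g$ and $\omega^{g'}$ agree on $I_g\cap I_{g'}$. Hence, $|I_g\cap I_{g'}|\leq L/6$ for $g\neq g'$, and
\[
L\geq|I_1\cup I_2\cup I_3|>3\cdot\frac L2-3\cdot\frac L6=L,
\]
a contradiction. For large $n$ we have $2/L\leq253/n$, which proves the first statement. The second follows from Corollary \ref{types}, as $t$ agents are of at most $t$ types.
\end{proof}

The graphs in this proof are not planar. To obtain planar examples, we use rings as Boolean variables and hubs as clauses, in the manner of reductions from planar satisfiability \cite{Lichtenstein}.

\begin{theorem}\label{planar}
With no restriction on the number of agents or types, the optimal guarantee on connected planar graphs is $\frac12$.
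\end{theorem}

\begin{proof}
The lower bound is given by Corollary \ref{types}. For the upper bound, we fix an integer $q\geq3$. We will construct a planar instance in which all shares are at least $1$, but every allocation gives some agent at most $\frac12+\frac2q$.

Let $L\geq q$. For every $\ell\in[L]$, we introduce variables $x_{\ell,a}$ and $y_{\ell,a}$ for $a\in[q]$, and variables $z_{\ell,a}$ for $a\in[q+1]$. The formula $\Phi$ consists of the following clauses, for all $\ell\in[L]$ and $a\in[q]$:
\begin{gather*}
z_{\ell,a}\vee\neg z_{\ell,a+1},\\
\neg x_{\ell,a}\vee z_{\ell,a},\qquad \neg x_{\ell,a}\vee\neg z_{\ell,a+1},\qquad
\neg y_{\ell,a}\vee z_{\ell,a},\qquad \neg y_{\ell,a}\vee\neg z_{\ell,a+1}.
\end{gather*}
In a satisfying truth assignment, $x_{\ell,a}$ or $y_{\ell,a}$ can be true only if $z_{\ell,b}$ is true exactly for $b\leq a$. So, if $x_{\ell,a}$ and $y_{\ell,a'}$ are both true, then $a=a'$. Conversely, for every $\omega\in[q]^L$, some satisfying truth assignment makes all variables $x_{\ell,\omega_\ell}$ and $y_{\ell,\omega_\ell}$ true.

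We create a hub for each clause, \emph{incident} with the two variables of that clause. We also create a hub $X$ incident with all $x$-variables, and a hub $Y$ incident with all $y$-variables. The incidence graph is planar. To draw it, put the $z$-variables on a horizontal line in lexicographic order. Put $x_{\ell,a}$ above and $y_{\ell,a}$ below the segment from $z_{\ell,a}$ to $z_{\ell,a+1}$, with $X$ at the top and $Y$ at the bottom. Put each clause hub on the segment joining its variables.

Every variable is incident with at most six hubs. We replace each variable $v$ by a small ring with $12q$ beads, in which every link has one inner good. The inner goods are labeled alternately with $v$ and $\neg v$. Each hub incident with $v$ is given its own arc of $2q$ consecutive links, in the cyclic order determined by the drawing. On that arc, a clause hub is joined to the $q$ goods labeled with its literal, and the hub $X$ or $Y$ is joined to one good labeled $v$. The result is a connected planar ring graph, in which every inner good has at most one neighboring hub.

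Let $n$ be the number of hubs plus half the number of beads. For fixed $q$, we have $n=O(L)$. By Lemma \ref{words}, for large $L$ we can give $n$ agents words in $[q]^L$ so that every two of them agree in at most $2L/q$ positions. All agents value each bead at $\frac12$ and each neighbor of a clause hub at $\frac1q$. An agent with word $\omega$ also values at $\frac1L$ those neighbors of $X$ and $Y$ that are labeled $x_{\ell,\omega_\ell}$ or $y_{\ell,\omega_\ell}$. All other utilities are $0$.

For such an agent, take a satisfying truth assignment that corresponds to $\omega$. Each link with a false label is worth at least $1$ to her. So is each hub together with its neighbors that have true labels. These $n$ connected sets are pairwise disjoint. Thus, her share is at least $1$.

Suppose that an allocation gives every agent more than $\frac12+\frac2q$. A bundle with no hub and at most one bead contains at most two inner goods, so Lemma \ref{rigid} applies. On each ring, we declare false the literal whose links are contained in bundles without hubs. Every bundle with a hub then consists of that hub and some of its neighbors with true labels. Since these bundles have positive values, the truth assignment satisfies $\Phi$.

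Let $\omega$ and $\omega'$ be the words of the two agents who receive $X$ and $Y$. The variable $x_{\ell,\omega_\ell}$ is true for more than $(\frac12+\frac2q)L$ values of $\ell$, and so is the variable $y_{\ell,\omega'_\ell}$. Hence, both are true for more than $4L/q$ values of $\ell$. The words $\omega$ and $\omega'$ agree in all these positions, a contradiction.
\end{proof}

\section{Conclusions}

For additive utilities on connected graphs, we determined the optimal maximin share guarantee whenever one type comprises at least half of the agents. This covers all instances with two types. We also determined the limit of the optimal guarantee as the number of types grows, and the order of convergence to that limit. Planar graphs suffice both for the exact values and for the limit.

Exact values remain to be found when no type is that frequent. For three types, our results place the optimal guarantee between $3/5$ and $2/3$. For three agents, it lies between our bound $3/4$ and the value $5/6$, which is optimal for cycles \cite{LT}. We do not know whether cycles are the worst graphs for three agents.

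Finally, the proof of Theorem \ref{main} starts from an mms-split, which is NP-hard to find, and relies on nested extremal choices. We do not know whether the allocation it provides can be found in polynomial time when mms-splits are given as part of the input.

\end{document}
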